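\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\trans{^{\scriptscriptstyle \mathsf T}}
\def\Ssc{\mathcal{S}}
\def\Asc{\mathcal{A}}
\def\Dsc{\mathcal{D}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\bI{\mathbf{I}}
\def\bP{\mathbf{P}}
\DeclareMathOperator{\SubOpt}{SubOpt}

\title{\bf Federated Offline Reinforcement Learning\\ via Hoeffding's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhou et al.\ (2024) bounds the suboptimality of FDTR, a pessimistic algorithm for offline reinforcement learning across $K$ heterogeneous sites. We give a short proof of this bound, with explicit constants, whose only outside ingredient is Hoeffding's inequality. The statement needs one correction. It claims that the constant in the penalty is independent of $K$, and a three-state example shows that this is false in general. For the unchanged algorithm we prove the theorem with the constant $9\sqrt K$, and the example shows that this order is optimal. The same proof gives the claimed bound with the constant $9$, for every $K$ and with no coverage assumption, when the sites share summaries of their rewards alone. For the unchanged algorithm, the constant $18$ suffices when every site is sufficiently well explored.
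\end{abstract}

\section{Introduction}

Hospitals that cannot exchange patient records may still learn treatment policies together by exchanging summary statistics. \citet{zhou} formalize this problem with a multi-site Markov decision process (MDP) and propose the Federated Dynamic Treatment Regime algorithm (FDTR). Their main result, Theorem~2, concerns the tuning
\begin{equation}
\lambda=1,\qquad \alpha=c\,dH\sqrt{\zeta},\qquad \zeta=\log(2dHN/\xi).
\label{tuning}
\end{equation}
Here $\lambda$ is the ridge parameter, $\alpha$ scales the penalty, $d$ is the feature dimension, $H$ is the horizon, and $N$ is the number of trajectories at all $K$ sites. The theorem asserts that, for an absolute constant $c$, two things hold with probability at least $1-\xi$. The penalty dominates the error of the estimated Bellman operator, and the suboptimality is at most twice the expected total penalty along an optimal trajectory.

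We give an elementary proof of both conclusions. We do not prove the literal statement, in which $c$ is independent of $K$ for the original algorithm and arbitrary datasets, because that statement is false. We prove it with the best possible order in $K$, and we show how to recover an absolute constant.

\subsection{Overview of the Proof}

The proof has three steps. First, after the other sites' own parameters are minimized out, each update of FDTR is one ridge regression. Its standardized noise is $A\trans\epsilon$, where $\|A\|_{\rm op}\le1$ and $\epsilon$ is the vector of Bellman residuals.

Second, we condition on the states and actions at the current step, which fixes $A$. For a fixed direction $u$ and fixed value functions, $\langle Au,\epsilon\rangle$ is then a sum of independent bounded scalars. The direction and the value functions are described together by one point of a cube, so one grid and Hoeffding's inequality control them all. The cube does not depend on $\alpha$, because a penalty too large to fit in it makes the value function vanish.

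Third, the estimated value function lies below the value of the learned policy and above the penalized value of the optimal policy.

\subsection{Related Work}

FDTR and its analysis build on pessimistic value iteration \citep{jyw}. The proof of \citet{zhou} combines the self-normalized martingale inequality of \citet{aps}, the covering-number lemma of \citet{jywj}, and the suboptimality decomposition of \citet{jyw}. Self-normalized bounds remain the usual tool in recent work on linear offline reinforcement learning \citep{wang,lan}. \citet{woo} study a different federated algorithm for tabular MDPs. We know of no other proof, and no earlier correction, of the FDTR theorem.

The devices we use are classical. Eliminating nuisance coefficients by projection goes back to \citet{fw}, and the resulting formula for FDTR appears in \citet{zhou}. Taking a union bound over discretized value-function parameters is the idea of \citet{jywj}, and we retain it. Discretizing directions is standard for fixed designs \citep[Chapter~20]{ls}. Two-sided comparisons like our third step are common in the analysis of pessimism; see \citet{rash} and \citet[Lemma~7]{nar}. Our corollary uses the reference--advantage decomposition in the manner of \citet{xiong}. Our counterexample is an incidental-parameter bias in the sense of \citet{ns}.

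\subsection{Our Contributions}

The first contribution is the proof of Theorem~\ref{thm:main}. It needs no martingale, determinant bound, block pseudoinverse, imported covering estimate or value-difference lemma. Earlier proofs must also solve an inequality with $c$ on both sides, since their net depends on the penalty. Here $c$ is read off directly. The complete argument is Supplementary~\ref{pf:main} together with Lemma~\ref{lem:grid}.

The second contribution is to determine how $c$ depends on $K$. Theorem~\ref{thm:lower} shows that $\sqrt K$ cannot be improved for the original algorithm, and Corollary~\ref{cor:explored} gives a checkable condition under which it can be dropped. Neither is used to prove Theorem~\ref{thm:main}.

Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material below. Numbered references to \citet{zhou} follow the arXiv version.

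\section{Multi-site MDP Model}
\label{sec:model}

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$ for the Euclidean, supremum and operator norms. Let $[n]=\{1,\dots,n\}$ and $\min\{a,b\}^+=\max\{\min\{a,b\},0\}$. As usual, maxima over actions are taken to be attained and measurable.

The setting is that of \citet{zhou}. All sites share a state space $\Ssc$, an action space $\Asc$ and a known feature map $\phi=(\phi_0,\phi_1)\in\R^{d_0}\times\R^{d_1}$, with $d=d_0+d_1$. At site $k\in[K]$ and step $h\in[H]$, rewards lie in $[0,1]$ and
\[
\P_h^k(\cdot\mid x,a)=\langle\phi_1(x,a),\mu_h^k(\cdot)\rangle,\qquad
\E[r_h^k\mid x,a]=\langle\phi_0(x,a),\theta_h^0\rangle+\langle\phi_1(x,a),\theta_h^k\rangle .
\]
The normalization is $\|\phi\|\le1$, $\|\theta_h^0\|\le\sqrt{d_0}$, $\|\theta_h^k\|\le\sqrt{d_1}$ and $\int\|\mu_h^k(x)\|\,{\rm d}x\le\sqrt{d_1}$. Site $k$ holds a dataset $\Dsc_k$ of $n_k\ge1$ trajectories $(x_h^{k,\tau},a_h^{k,\tau},r_h^{k,\tau})_{h\in[H]}$, $\tau\in[n_k]$. The $N=\sum_kn_k$ trajectories are independent, and the behavior policies are arbitrary.

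Let $V_h^{k,\pi}$ be the value function of a policy $\pi$ at site $k$. Let $\pi^{k,*}$ be an optimal policy, with value $V_h^{k,*}$, and put $\SubOpt^k(\pi;x)=V_1^{k,*}(x)-V_1^{k,\pi}(x)$. The Bellman operator is $(\B_h^kV)(x,a)=\E_k[r_h^k+V(x_{h+1})\mid x_h=x,a_h=a]$. For $V:\Ssc\to[0,H-h]$, the model and the normalization give
\begin{equation}
\B_h^kV=\phi\trans w,\qquad w=\Big(\theta_h^0,\ \theta_h^k+\int V\,{\rm d}\mu_h^k\Big),\qquad \|w\|^2\le d_0+H^2d_1\le H^2d .
\label{bellman}
\end{equation}

\section{Federated Dynamic Treatment Regimes Algorithm}
\label{sec:alg}

For $i=0,1$, let $\Phi_{i,h}^j$ be the matrix with rows $\phi_i(x_h^{j,\tau},a_h^{j,\tau})\trans$, $\tau\in[n_j]$. Let $Y_h^j(V)$ be the vector with entries $r_h^{j,\tau}+V(x_{h+1}^{j,\tau})$. Write $\Lambda_h^j=(\Phi_{0,h}^j,\Phi_{1,h}^j)\trans(\Phi_{0,h}^j,\Phi_{1,h}^j)$, and let $\bP_h^j$ be the orthogonal projection onto the column space of $\Phi_{1,h}^j$. We take $\lambda=1$ throughout and define
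\[
\Sigma_h^k=\bI_d+\Lambda_h^k+
\begin{bmatrix}\sum_{j\ne k}(\Phi_{0,h}^j)\trans(\bI_{n_j}-\bP_h^j)\Phi_{0,h}^j&0\\0&0\end{bmatrix}.
\]

FDTR takes as input preliminary value functions $\widetilde V_h^j:\Ssc\to[0,H-h+1]$. Site $k$ sets $\widehat V_{H+1}^k=0$ and, for $h=H,\dots,1$, minimizes
\begin{equation}
\sum_{j=1}^K\big\|Y_h^j(V^j)-\Phi_{0,h}^j\theta^0-\Phi_{1,h}^j\theta^j\big\|^2+\|\theta^0\|^2+\|\theta^k\|^2
\label{objective}
\end{equation}
over $\theta^0,\dots,\theta^K$, where $V^k=\widehat V_{h+1}^k$ and $V^j=\widetilde V_{h+1}^j$ for $j\ne k$. Let $\widehat w_h^k\in\R^d$ be the $(\theta^0,\theta^k)$ part of a minimizer. The site then sets
\begin{equation}
\begin{gathered}
\widehat\B_h^k\widehat V_{h+1}^k=\phi\trans\widehat w_h^k,\qquad
\widehat\Gamma_h^k=\alpha\|(\Sigma_h^k)^{-1/2}\phi\|,\\
\widehat Q_h^k=\min\{\phi\trans\widehat w_h^k-\widehat\Gamma_h^k,\ H-h+1\}^+,\qquad
\widehat V_h^k(x)=\max_a\widehat Q_h^k(x,a),
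\end{gathered}
\label{update}
\end{equation}
and takes $\widehat\pi_h^k$ to be greedy for $\widehat Q_h^k$. We consider two choices of input.
\begin{itemize}
\item[(L)] \emph{Local estimates.} Each $\widetilde V^j$ is produced by the local algorithm LDTR. This is the one-site case of \eqref{objective}--\eqref{update}, run on $\Dsc_j$ with some scale $\alpha_j\ge0$. \citet{zhou} use this input, with $\alpha_j=c\,dH\sqrt{\zeta_j}$ and $\zeta_j=\log(2dHn_j/\xi)$.
\item[(F)] \emph{Fixed functions.} The $\widetilde V^j$ do not depend on the data. The simplest choice is $\widetilde V^j\equiv0$, so that sites share only summaries of features and rewards. This is among the inputs allowed by Remark~2 of \citet{zhou}.
\end{itemize}
The matrix $\Sigma_h^k$ and the communication cost are the same for both choices.

\begin{definition}[Multi-site confidence bound]
The family $\{\widehat\Gamma_h^k\}_{h=1}^H$ is a $\xi$-multi-site confidence bound of $\widehat V^k$ if, with probability at least $1-\xi$,
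\begin{equation}
\big|\widehat\B_h^k\widehat V_{h+1}^k-\B_h^k\widehat V_{h+1}^k\big|\le\widehat\Gamma_h^k\quad\text{on }\Ssc\times\Asc,\text{ for all }h\in[H].
\label{conf}
\end{equation}
\end{definition}

\section{Theoretical Analysis}
\label{sec:theory}

Fix $\xi\in(0,1)$ and let $\zeta$ be as in \eqref{tuning}.

\begin{theorem}[Suboptimality of FDTR]
\label{thm:main}
Let $s=K$ under {\rm(L)} and $s=1$ under {\rm(F)}, and let $\alpha\ge9dH\sqrt{s\zeta}$. With probability at least $1-\xi$, simultaneously for all $k\in[K]$ and $x\in\Ssc$, the confidence bound \eqref{conf} holds and
\begin{equation}
\SubOpt^k(\widehat\pi^k;x)\le2\alpha\sum_{h=1}^H\E_{k,\pi^{k,*}}\Big[\sqrt{\phi(x_h,a_h)\trans(\Sigma_h^k)^{-1}\phi(x_h,a_h)}\ \Big|\ x_1=x\Big].
\label{subopt}
\end{equation}
The expectation is over a new trajectory, with $\Sigma_h^k$ held fixed.
\end{theorem}

\begin{remark}
These are the two conclusions of Theorem~2 of \citet{zhou}, with $c=9\sqrt K$ under (L) and $c=9$ under (F). The case $K=1$ is their Theorem~1 for a given site. The proof shows that $\|(\Sigma_h^k)^{1/2}(\widehat w_h^k-w)\|\le\alpha$, with $w$ as in \eqref{bellman} for $V=\widehat V_{h+1}^k$. This also gives the estimation bound of their Theorem~3 with our $\alpha$.
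\end{remark}

The number $s$ counts the data-dependent value functions in one regression. In Section~S2 of \citet{zhou}, a supremum is taken over $K$-tuples from a net $\mathcal N$, but the union bound counts $|\mathcal N|$ events instead of $|\mathcal N|^K$. The next result shows that no other argument can remove the resulting factor.

\begin{theorem}[Necessity of the Factor $\sqrt K$]
\label{thm:lower}
Fix any $c>0$ and use {\rm(L)} with $\alpha_j=c\,dH\sqrt{\zeta_j}$. There are a number $\gamma>0$ and, for each $K\ge2$, a model as in Section~\ref{sec:model} with three states, three actions, $H=2$, $d=5$, $N=O(K)$ and initial state $x_\circ$, such that the following holds. If $\alpha=o(\sqrt K)$ as $K\to\infty$, then with probability tending to one, \eqref{conf} fails for $k=1$ and
\[
\SubOpt^1(\widehat\pi^1;x_\circ)=\gamma/2,
\]
while the corresponding right-hand side of \eqref{subopt} tends to zero in probability.
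\end{theorem}

In these models the tuning \eqref{tuning} gives $\alpha=O(\sqrt{\log K})$. Both conclusions of the original statement therefore fail for every absolute constant $c$. The example has many small sites, each contributing the same bias. When all sites are well explored relative to $K$, the original algorithm and the original tuning are valid together.

\begin{corollary}[The Original Tuning with Well-Explored Datasets]
\label{cor:explored}
Use {\rm(L)} with $\alpha_j=c\,dH\sqrt{\zeta_j}$ and the tuning \eqref{tuning}, where $c\ge18$. Outside an event of probability at most $\xi$, \eqref{conf} and \eqref{subopt} hold for all $k$ and $x$ whenever
\begin{equation}
\Lambda_h^j\succeq4K\alpha_j^2\,\bI_d\qquad\text{for all }j\in[K],\ h\in[H].
\label{explored}
\end{equation}
\end{corollary}

\begin{remark}
Each site can check \eqref{explored} from its own data. Corollary~1 of \citet{zhou} is proved for large $n_j$ on the event that $\Lambda_h^j\succeq(bn_j/2)\bI_d$ for a constant $b>0$. On that event, \eqref{explored} holds once $n_j\ge8K\alpha_j^2/b$ for all $j$.
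\end{remark}

\section{Discussion}
\label{sec:disc}

The sites have only the reward coefficient $\theta_h^0$ in common. The conditional mean of another site's continuation value is linear in $\phi_1$, so the regression projects it away. Only its noise remains, together with the bias from fitting $\widetilde V^j$ on the same data. This explains why $\widetilde V^j\equiv0$ attains the bound with an absolute constant.

Our proof uses the independence of trajectories, which \citet{zhou} assume. It does not cover the adaptively collected data allowed by \citet{jyw}. Theorem~\ref{thm:lower} concerns the order in $K$ with the local tuning held fixed, and we make no optimality claim in $d$ or $H$.

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

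\section{Proof of Theorem \ref{thm:main}}
\label{pf:main}

\paragraph{Step 1: one ridge regression.}
Fix $k$ and $h$, and drop these indices where possible. Let $Y\in[0,H]^N$ stack the responses $Y^j=Y_h^j(V^j)$ in \eqref{objective}, and let $\epsilon\in\R^N$ have entries
\begin{equation}
r_h^{j,\tau}+V^j(x_{h+1}^{j,\tau})-(\B_h^jV^j)(x_h^{j,\tau},a_h^{j,\tau}).
\label{residual}
\end{equation}
For $j\ne k$ put $Z_j=(\bI-\bP^j)\Phi_0^j$. Minimizing the $j$th summand of \eqref{objective} over $\theta^j$ leaves $\|Y^j-Z_j\theta^0\|^2-\|\bP^jY^j\|^2$. Hence $\widehat w$ is the ridge estimator for the $N\times d$ design $X$ whose $k$th block of rows is $(\Phi_0^k,\Phi_1^k)$ and whose other blocks are $(Z_j,0)$. That is,
\[
\Sigma=\bI_d+X\trans X,\qquad \widehat w=\Sigma^{-1}X\trans Y.
\]
Write $\B_h^kV^k=\phi\trans w$. Since $Z_j\trans\Phi_1^j=0$ and $Z_j\trans\Phi_0^j=Z_j\trans Z_j$, applying \eqref{bellman} at each site gives $X\trans Y=X\trans Xw+X\trans\epsilon$. Thus $\Sigma(\widehat w-w)=X\trans\epsilon-w$. The matrices $A=X\Sigma^{-1/2}$ and $\Sigma^{-1/2}$ have operator norm at most one, so
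\begin{equation}
\|\Sigma^{1/2}\widehat w\|\le R:=H\sqrt N,\qquad
\|\Sigma^{1/2}(\widehat w-w)\|\le\|A\trans\epsilon\|+H\sqrt d.
\label{ridge}
\end{equation}
By Cauchy--Schwarz, \eqref{conf} follows once $\|A\trans\epsilon\|+H\sqrt d\le\alpha$ for every $h$.

\paragraph{Step 2: one grid.}
For $t=(v,M)\in[-1,1]^d\times[-1,1]^{d\times d}$, define
\[
U_t(x)=\max_a\ \min\big\{R\,\phi(x,a)\trans v-R\,\|M\phi(x,a)\|,\ H-h\big\}^+ .
\]
Since $\|\phi\|\le1$, we have $\|U_t-U_{t'}\|_\infty\le2dR\|t-t'\|_\infty$.

The function $\widehat V_{h+1}^k$ is some $U_t$, by the first bound in \eqref{ridge} at step $h+1$. Indeed, if $h=H$ or $\alpha>R$, it is identically zero and we take $t=0$. Otherwise we take $t=(\widehat w_{h+1}^k,\ \alpha(\Sigma_{h+1}^k)^{-1/2})/R$. The same holds for each $\widetilde V_{h+1}^j$ under (L), because LDTR is the one-site case and $n_j\le N$.

In \eqref{residual}, replace the $s$ data-dependent functions by $U_{t_1},\dots,U_{t_s}$. This gives a family of vectors $\epsilon(t_1,\dots,t_s)$, indexed by $[-1,1]^{s(d+d^2)}$, which contains $\epsilon$ and is $4dR$-Lipschitz in the supremum norms. Condition on all the pairs $(x_h^{j,\tau},a_h^{j,\tau})$. Then $A$ is fixed. Since the trajectories are independent, for each fixed index the coordinates are independent, have mean zero, and lie in intervals of length $H$. By Lemma~\ref{lem:grid}, except with probability $e^{-\zeta}$,
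\[
\|A\trans\epsilon\|+H\sqrt d\le dH\big(\sqrt{2s\zeta}+6\big)\le9dH\sqrt{s\zeta}\le\alpha,
\]
where we used $\zeta\ge\log2$. As $KHe^{-\zeta}\le\xi$, a union bound gives \eqref{conf} at all sites.

\paragraph{Step 3: a two-sided comparison.}
Assume \eqref{conf} and drop $k$. Since $\B_h\widehat V_{h+1}$ lies in $[0,H-h+1]$, the truncation in \eqref{update} can only move an estimate toward it. Therefore
\[
\B_h\widehat V_{h+1}-2\widehat\Gamma_h\le\widehat Q_h\le\B_h\widehat V_{h+1}.
\]
Now $\widehat V_h(x)$ is at least the average of $\widehat Q_h(x,\cdot)$ under $\pi^*$, and it equals the average under $\widehat\pi$. So
\[
\E_{\pi^*}\big[r_h-2\widehat\Gamma_h(x_h,a_h)+\widehat V_{h+1}(x_{h+1})\mid x_h=x\big]
\le\widehat V_h(x)\le
\E_{\widehat\pi}\big[r_h+\widehat V_{h+1}(x_{h+1})\mid x_h=x\big].
\]
Iterating each inequality up to $\widehat V_{H+1}=0$ gives
\begin{equation}
V_h^*(x)-2\sum_{i=h}^H\E_{\pi^*}\big[\widehat\Gamma_i(x_i,a_i)\mid x_h=x\big]\le\widehat V_h(x)\le V_h^{\widehat\pi}(x).
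\label{sandwich}
\end{equation}
Taking $h=1$ yields \eqref{subopt}. \qed

\section{Proof of Theorem \ref{thm:lower}}

\paragraph{The model.}
Let $\Ssc=\{x_\circ,x_+,x_-\}$, $\Asc=\{0,\frac12,1\}$, $H=2$, $d_0=1$ and $d_1=4$. With $e_1,e_2$ the first two coordinate vectors of $\R^4$, set
\[
\phi(x_\circ,a)=\big(a(1-a),\ ae_1+(1-a)e_2\big),\qquad \phi(x_+,a)=(0,e_1),\qquad \phi(x_-,a)=(0,e_2).
\]
Then $\|\phi\|\le1$, and $\phi_0$ is not a linear function of $\phi_1$. At every site and step, let $\mu(x_+)=e_1$, $\mu(x_-)=e_2$ and $\mu(x_\circ)=0$. The two unused coordinates serve only to make $\sum_x\|\mu(x)\|=\sqrt{d_1}$.

All trajectories start at $x_\circ$. Action $a$ leads to $x_+$ with probability $a$, and to $x_-$ otherwise. The action at step 2 is irrelevant. Rewards are deterministic, with $\theta_h^0=0$ and $\theta_1^j=0$ for all $h$ and $j$. There are two kinds of site.
\begin{itemize}
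\item Each site $j\ge2$ has $\theta_2^j=e_1$ and $n$ trajectories, whose first actions are uniform on $\Asc$.
\item Site 1 has $\theta_2^1=\gamma e_1$ and $K$ trajectories, whose first actions are uniform on $\{0,1\}$.
\end{itemize}
The numbers $n$ and $\gamma\in(0,\frac12]$ are chosen below and do not depend on $K$.

\paragraph{Each small site is biased.}
Fix $j\ge2$, and let $m$ be the number of its trajectories that reach $x_+$. LDTR gives $\widetilde V_2^j(x_-)=0$ and
\[
\widetilde V_2^j(x_+)=g(m):=\max\Big\{\frac{m}{m+1}-\frac{\alpha_j}{\sqrt{m+1}},\ 0\Big\}.
\]
Since $\alpha_j=O(\sqrt{\log n})$, we can fix $n\ge3$ with $g(n-1)>0$. The function $g$ is nondecreasing, and $g(n-1)>g(n-2)$.

At step 1, put $S_j=Z_j\trans Y^j$ and $G_j=\|Z_j\|^2$, in the notation of Supplementary~\ref{pf:main}. Let $\nu_a$ count the trajectories with first action $a$. Let $B$ count those with action $\frac12$ that reach $x_+$, so that $m=\nu_1+B$.

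If some $\nu_a$ is zero, then $a(1-a)$ agrees with an affine function of $a$ on the data, and $S_j=G_j=0$. Otherwise $G_j>0$, and $S_j/G_j$ is the coefficient of $a(1-a)$ in the least-squares regression of $Y^j$ on $a(1-a)$, $a$ and $1-a$. This regression fits the three group means $0$, $g(m)B/\nu_{1/2}$ and $g(m)$ exactly. Hence
\[
S_j=4G_j\,g(\nu_1+B)\Big(\frac{B}{\nu_{1/2}}-\frac12\Big).
\]
Given the actions, $G_j$ is fixed and $B\sim{\rm Binomial}(\nu_{1/2},\frac12)$. The conditional mean of $S_j$ is therefore
\[
\frac{4G_j}{\nu_{1/2}}\operatorname{Cov}\big(g(\nu_1+B),B\big).
\]
This is nonnegative because $g$ is nondecreasing. It is positive when $(\nu_0,\nu_{1/2},\nu_1)=(1,1,n-2)$, an event of positive probability. Since also $S_j\le2G_j$, we may define
\[
\gamma=\frac{\E S_j}{4\,\E G_j}\in\Big(0,\frac12\Big].
\]

\paragraph{The bias misleads site 1.}
All limits are in probability as $K\to\infty$. Let $L$ count the trajectories of site 1 with first action $1$, so that $L/K\to\frac12$. The feature $\phi_0$ vanishes on the data of site 1 and on all data at step 2. Thus
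\[
\Sigma_1^1={\rm diag}\Big(1+\sum_{j\ge2}G_j,\ 1+L,\ 1+K-L,\ 1,\ 1\Big),
\]
and $\Sigma_2^1$ is the same matrix with first entry $1$. The pairs $(S_j,G_j)$ are bounded and i.i.d., so the first three diagonal entries of $\Sigma_1^1$ grow linearly in $K$. As $\alpha=o(\sqrt K)$, the penalties $\widehat\Gamma_1^1(x_\circ,a)$ and $\widehat\Gamma_2^1(x_\pm,a)$ tend to zero. So does the right-hand side of \eqref{subopt}.

It follows that $\widehat V_2^1(x_+)\to\gamma$, while $\widehat V_2^1(x_-)=0$. By the law of large numbers,
\[
\widehat w_1^1=\Big(\frac{\sum_{j\ge2}S_j}{1+\sum_{j\ge2}G_j},\ \frac{L}{L+1}\widehat V_2^1(x_+),\ 0,\ 0,\ 0\Big)\longrightarrow(4\gamma,\gamma,0,0,0).
\]
For $a=0,\frac12,1$, both $(\widehat\B_1^1\widehat V_2^1)(x_\circ,a)$ and $\widehat Q_1^1(x_\circ,a)$ therefore tend to $0,\frac32\gamma,\gamma$ respectively. In contrast, $(\B_1^1\widehat V_2^1)(x_\circ,a)$ tends to $\gamma a$, which is also the true value of action $a$. With probability tending to one, \eqref{conf} fails at $(x_\circ,\frac12)$, and FDTR chooses $a=\frac12$ instead of $a=1$ and loses $\gamma/2$. \qed

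\section{Proof of Corollary \ref{cor:explored}}

Since $\|\Lambda_h^j\|_{\rm op}\le n_j$ and $\alpha_j\ge1$, condition \eqref{explored} can hold only if every $n_j\ge4K$. We assume this.

Apply the proof of Theorem~\ref{thm:main} to site $j$ alone. It shows that LDTR satisfies \eqref{sandwich} except with probability $He^{-\zeta_j}\le\xi/(8K)$. Under \eqref{explored} the local penalties are at most $1/(2\sqrt K)$, so \eqref{sandwich} gives
\begin{equation}
0\le V_{h+1}^{j,*}-\widetilde V_{h+1}^j\le H/\sqrt K\qquad\text{for all }j\text{ and }h.
\label{close}
\end{equation}

Fix $k$ and $h$. Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is \eqref{residual} with $V^j=V_{h+1}^{j,*}$ for $j\ne k$. Step 2 covers $\epsilon'$ with $s=1$. The entries of $\epsilon''$ are zero at site $k$. At site $j\ne k$ they are the values of $\widetilde V_{h+1}^j-V_{h+1}^{j,*}$ at the next states, centered under $\P_h^j$.

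Let $T$ be the nonrandom set of tuples $(t_j)_{j\ne k}$ such that each $U_{t_j}$ satisfies \eqref{close} in place of $\widetilde V_{h+1}^j$. Conditioning as in Step 2, Lemma~\ref{lem:grid} applies to the corresponding family with $s=K$ and $\ell=H/\sqrt K$. This family contains $\epsilon''$ whenever \eqref{close} holds.

Both applications of the lemma give the bound $dH(\sqrt{2\zeta}+5)$. Hence $\|A\trans\epsilon\|+H\sqrt d\le18dH\sqrt\zeta\le\alpha$. The total failure probability is at most $\xi/8+2KHe^{-\zeta}\le\xi$. Steps 1 and 3 complete the proof. \qed

\section{Technical Lemma}

We use the following inequality \citep[Theorem~2]{hoeffding}. If $W_1,\dots,W_N$ are independent with mean zero, and $W_i$ lies in a fixed interval of length $\ell_i$, then $\P(\sum_iW_i\ge z)\le\exp(-2z^2/\sum_i\ell_i^2)$ for every $z>0$.

\begin{lemma}[Hoeffding's Inequality on a Grid]
\label{lem:grid}
Fix $A\in\R^{N\times d}$ with $\|A\|_{\rm op}\le1$, and $T\subseteq[-1,1]^p$ with $p\le2sd^2$ and $s\ge1$. For each $t\in T$, let $\epsilon(t)\in\R^N$ have independent mean-zero coordinates, each lying in a fixed interval of length $\ell\le H$. Suppose that $\|\epsilon(t)-\epsilon(t')\|_\infty\le4dH\sqrt N\,\|t-t'\|_\infty$ for all $t,t'\in T$. If $\zeta\ge\log(2N)$, then with probability at least $1-e^{-\zeta}$,
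\[
\sup_{t\in T}\|A\trans\epsilon(t)\|\le\ell d\sqrt{2s\zeta}+5dH .
\]
\end{lemma}

\begin{proof}
The left-hand side is the supremum of $F(u,t)=\langle Au,\epsilon(t)\rangle$ over $\|u\|\le1$ and $t\in T$. Cut $[-1,1]^{d+p}$ into $(2N)^{d+p}\le e^{3sd^2\zeta}$ cubes of side $1/N$, and choose one such pair $(u,t)$ from each cube that contains one. Since $\|Au\|\le1$, Hoeffding's inequality gives
\[
\P\big(F(u,t)>\ell d\sqrt{2s\zeta}\big)\le e^{-4sd^2\zeta}.
\]
So, except with probability $e^{-\zeta}$, no chosen pair exceeds this level. For two pairs in the same cube,
\[
|F(u,t)-F(u',t')|\le\|u-u'\|\,\|\epsilon(t)\|+\|\epsilon(t)-\epsilon(t')\|\le\frac{\sqrt d}{N}\,H\sqrt N+4dH\le5dH.\qedhere
\]
\end{proof}

\end{document}
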